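# The Asymptotic Patient Cost of Monotonizing Posterior Draws in Dose Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian dose finding can impose monotone toxicity in the prior, as monotone BART (mBART) does, or repair each unconstrained posterior draw, as isotonic BART (iBART) does. We determine what repair costs in patients. The setting is a Gaussian model with $J$ dose cells, known variance, a strict margin at an interior maximum tolerated dose (MTD), and designs that may de-escalate. Cost is the limiting number of patients needed per unit decrease in the log posterior probability of a wrong MTD.

We compute the optimal cost of iBART at every such curve. It exceeds that of mBART by a factor of at most $1+\frac12\log J$. Every data-independent, order-preserving repair loses a factor of at least $\frac12(\log J-1)$ in the worst case over curves. For these repairs, let $A$ and $B$ be the worst-case factors for patients above and below the MTD. As $J\to\infty$, the optimal pairs $(A,B)/\log J$ form the curve $(\psi(-s),\psi(s))$, where $\psi(s)=(e^s-1-s)/s^2$. Skewed isotonic maps attain this curve. For fixed $A\ge1$, the least possible $B$ has order $J^{1/\lfloor A\rfloor}$. Weighting the projection by patient counts removes the loss.

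## 1 Introduction

A phase I cancer trial locates the maximum tolerated dose (MTD) by treating patients, and each patient treated above it bears an excess risk. Monotonicity of toxicity should limit that exposure. Once a dose is known to be unacceptable, no higher dose needs to be examined.

Lee (2026) builds monotonicity into Bayesian additive regression trees (BART) in two ways. mBART constrains the prior. iBART fits an unconstrained model and projects each draw onto the nondecreasing curves, with cell lengths as weights. A single consistency theorem covers both methods. It assumes that every dose cell, including the most toxic, receives a positive fraction of the patients. Its proof gives an exponential bound with an unspecified exponent.

We ask how far this guarantee can be improved. With known variance and a strict margin at an interior MTD, we find the best exponent for each method. Exponential convergence requires persistent sampling of only two cells for mBART, but of every cell for iBART.

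The main question is whether a better repair map would close the gap. We allow any map that is fixed before enrollment and never assigns a higher MTD to a more toxic draw. With $J$ cells, each such map needs about $\frac12\log J$ times as many patients as mBART in the worst case, or more, even under a design chosen with knowledge of the true curve. The factor for iBART is within $3/2$ of this bound. Other maps can shift the extra patients from unacceptable doses to acceptable ones, and we find the exact asymptotic trade-off. All of these statements concern the large-sample limit.

**Novelty.** Appendix A and Table 1 place the results among earlier work. The two-cell cost of mBART has a known frequentist counterpart (Garivier et al., 2017) and serves as our benchmark. The exact cost of iBART, the lower bounds over all fixed repairs, and the maps attaining the trade-off appear to be new.

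## 2 Bayesian dose finding on fixed cells

### 2.1 Problem setup

We use the fixed-cell model of Lee (2026, Appendix F). Cuts $c_0<\dots<c_J$ divide the dose range into $J\ge3$ cells of equal length. Given the past, a patient in cell $j$ has response $\mathcal N(u_{0j},\sigma_0^2)$. With toxicity threshold $\eta$, required probability $\gamma>1/2$ of staying below it, and $z=\Phi^{-1}(\gamma)$, a cell is acceptable when its mean is at most
$$\tau(\sigma)=\eta-z\sigma .$$
Write $\tau_0=\tau(\sigma_0)$. The variance is known except in Proposition 6.

**Definition 1 (Regular curve).** A curve $u_0\in\mathbb R^J$ is regular if it is nondecreasing and $u_{0k}<\tau_0<u_{0,k+1}$ for some $1\le k\le J-1$. Its MTD is $c_k$. Its gaps are $\Delta_-=\tau_0-u_{0k}$ and $\Delta_+=u_{0,k+1}-\tau_0$.

A *design* assigns each patient to a cell using earlier responses and independent randomization. It may de-escalate, and it continues indefinitely. Let $N_{j,n}$ count the patients in cell $j$ among the first $n$. Put $N_n^+=\sum_{j>k}N_{j,n}$ and $N_n^-=n-N_n^+$.

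### 2.2 Constrained priors and fixed repairs

A *procedure* consists of a proper prior $\Pi$ and a Borel map $\Xi$ that sends a draw $u$ to an index in $\{0,\dots,J\}$. The draw's MTD is $c_{\Xi(u)}$. The posterior $\Pi_n$ uses the Gaussian likelihood of $u$.

**mBART.** The prior lives on the nondecreasing curves and charges every nonempty open set of strictly increasing ones. The continuous constrained-product prior in Lee (2026) has this property. The map is $\Xi(u)=\#\{j:u_j\le\tau_0\}$.

**Fixed repairs.** A procedure is a *fixed repair* if its prior charges every set of positive Lebesgue measure and $\Xi$ depends on neither the data nor $n$. The BART prior qualifies: with positive probability one tree uses every cut, and given such a forest, $u$ is a nondegenerate Gaussian vector. A fixed repair is *order-preserving* if
$$u\le u'\ \text{coordinatewise}\quad\Longrightarrow\quad\Xi(u)\ge\Xi(u').$$
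Examples are $\Xi(u)=\#\{j:(\mathcal Pu)_j\le\tau_0\}$, where $\mathcal P$ is isotonic regression with any fixed positive weights, increasing rearrangement, or the running maximum.

**iBART.** This is the fixed repair given by equal-weight isotonic regression. Its max–min form (Robertson et al., 1988, Chapter 1) is
$$(\mathcal Pu)_j=\max_{0\le a<j}\ \min_{j\le l\le J}\ \sum_{i=1}^{l-a}w_{i,l-a}\,u_{a+i},\tag{1}$$
with $w_{i,d}=1/d$.

### 2.3 Evidence and overhead

Define the evidence for the true MTD and two reference costs by
$$L_n=-\log\Pi_n(\Xi\ne k),\qquad M_\pm=2\sigma_0^2/\Delta_\pm^2 .$$
Once $L_n>\log(1/\alpha)$ with $\alpha\le1/2$, the posterior $\alpha$-quantile used in escalation with overdose control (EWOC) equals the true MTD. Ratios with denominator $L_n=0$ are read as infinite.

**Definition 2 (Overhead).** A procedure has overhead $(A,B)$ if, for every regular curve, some design satisfies almost surely
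$$\limsup_n N_n^+/L_n\le A\,M_+,\qquad\limsup_n N_n^-/L_n\le B\,M_- .$$

The design may depend on the curve, which strengthens the lower bounds. Each of our upper bounds is attained by one adaptive design that does not know the curve.

## 3 The patient cost of monotonization

**Exact costs of the two tree procedures.** Accumulate the gaps outward from the MTD, starting from $S_0^\pm=0$:
$$S_i^+=\sum_{r=1}^i(u_{0,k+r}-\tau_0)\quad(i\le J-k),\qquad S_i^-=\sum_{r=1}^i(\tau_0-u_{0,k+1-r})\quad(i\le k).$$

**Theorem 1 (Optimal posterior rates).** *Fix a regular curve. Put $C_\pm=M_\pm$ for mBART, and for iBART put*
$$C_\pm=\sum_{i\ge1}\frac{2\sigma_0^2}{(S_i^\pm)^2-(S_{i-1}^\pm)^2}.$$

*(a) Every design has $\liminf n/L_n\ge C_++C_-$ almost surely. One adaptive design for each method attains $N_n^\pm/L_n\to C_\pm$ almost surely at every regular curve.*

*(b) Under every design, almost surely, $\liminf L_n/n>0$ if and only if $\liminf N_{j,n}/n>0$ for $j=k,k+1$ (mBART), or for all $j$ (iBART).*

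Thus mBART has overhead $(1,1)$. Since $(S_i^\pm)^2-(S_{i-1}^\pm)^2\ge(2i-1)\Delta_\pm^2$, iBART has overhead $(H_J,H_J)$, where
$$H_J=\sum_{i=1}^{J-1}\frac1{2i-1}\le1+\tfrac12\log J .$$
The extra patients are needed because a low draw in a poorly sampled high-dose cell can pull a pooled average below the threshold.

**The optimal trade-off.** For real $s$, define
$$\psi(s)=\frac{e^s-1-s}{s^2},\qquad w_s(t)=\frac{(e^s-1)/s}{1-t+e^st}\quad(0\le t\le1),$$
with $\psi(0)=1/2$ and $w_0=1$. The function $\psi$ increases from $0$ to $\infty$, and $w_s$ is a probability density. The *skewed isotonic map* $\mathcal P_s$ is (1) with
$$w_{i,d}=\int_{(i-1)/d}^{i/d}w_s(t)\,dt .$$
It returns nondecreasing curves, leaves such curves unchanged, and preserves order. The case $s=0$ is iBART.

**Theorem 2 (Overhead frontier).** *Let $\lambda=\log J-1$.*

*(a) If an order-preserving fixed repair has overhead $(A,B)$, then for every real $s$,*
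$$A\ge\lambda\psi(-s)\quad\text{or}\quad B\ge\lambda\psi(s).$$

*(b) BART repaired by $\mathcal P_s$ has overhead*
$$A=\Bigl(1+\sqrt{\psi(-s)\log J}\Bigr)^2,\qquad B=\Bigl(1+\sqrt{\psi(s)\log J}\Bigr)^2 .$$

*(c) Suppose an order-preserving fixed repair has, at every regular curve, a design with $\limsup n/L_n\le R(M_++M_-)$ almost surely. Then $R\ge\lambda/2$.*

By (a) and (b), the attainable finite limits of $(A,B)/\log J$ are exactly the points on or above the curve $(\psi(-s),\psi(s))$. By (c), the worst-case total factor of iBART is within an additive $3/2$ of the best possible, for every $J$.

The lower bound interpolates between two step curves by a decreasing ramp. The repair cannot assign both MTDs to the ramp, so under one of the curves the data must exclude it. Averaging over locations, separations and gap sizes gives the bound.

**Bounded overdosing.** Keeping the factor above the MTD bounded makes the factor below it polynomial.

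**Theorem 3 (Cost of a bounded overdose factor).** *Fix $A\ge1$ and let $p=\lfloor A\rfloor$. Some order-preserving fixed repair has overhead $(p,\,pJ^{1/p})$. There is $c_A>0$ such that, for all sufficiently large $J$, every order-preserving fixed repair with overhead $(A,B)$ has $B\ge c_AJ^{1/p}$.*

For example, an overdose factor of $1.99$ forces $B$ to grow linearly in $J$.

**The role of each assumption.** Without order preservation, the cost is still logarithmic.

**Proposition 4 (Arbitrary fixed maps).** *Every fixed repair with overhead $(A,B)$ has $A+B\ge(\log J-1)/(\pi-2)$.*

The constant is about $0.876$, while iBART has $A+B\le\log J+2$. Independence from the data, on the other hand, is essential.

**Proposition 5 (Count weights).** *Project each BART draw over the visited cells with weights $N_{j,n}$. Report the last visited cell whose projected value is at most $\tau_0$, or $0$ if there is none. This procedure has overhead $(1,1)$.*

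Finally, the variance can be estimated, as it is in Lee (2026).

**Proposition 6 (Unknown variance).** *Give $\sigma$ an independent prior with positive density on $(0,\infty)$. Use $\tau(\sigma)$ for each draw, and require order preservation at each fixed $\sigma$. Restrict attention to regular curves with $\min(\Delta_+,\Delta_-)\le\sigma_0$. Then Theorem 1(b) and the lower bounds in Theorems 1(a), 2(a) and 3 and Proposition 4 remain valid. The overheads $(A,B)$ stated for mBART, iBART and $\mathcal P_s$ remain valid after multiplication by*
$$\rho^2,\qquad\rho=1+(1+z)/\sqrt{\min(A,B)} .$$

For $\mathcal P_s$ with fixed $s$, we have $\rho\to1$ as $J\to\infty$, so the limiting frontier is unchanged. The overhead of mBART stays bounded in $J$.

## 4 Numerical values

Lee (2026) uses $J=101$. There the worst-case total factor of iBART is at most $H_{101}\approx3.28$, and no order-preserving fixed repair achieves $1.80$.

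The loss depends on the shape of the curve. If the curve is linear and crosses $\tau_0$ midway between two cell means, then $S_i^\pm=i^2\Delta_\pm$. The factor for iBART is then at most $\sum_{i\ge1}\{i^4-(i-1)^4\}^{-1}<1.1$ for every $J$. Logarithmic losses arise when the curve has a long plateau next to the MTD.

## 5 Discussion

Fixed cell-length weights let poorly measured cells influence well-measured ones. In the worst case, no other fixed order-preserving map does appreciably better. Count weights remove the asymptotic loss when the variance is known, and they require no change to the BART sampler.

The results describe large-sample posterior concentration and give no operating characteristics for a 45-patient trial. The optimal designs are not EWOC designs, and they de-escalate. If doses never decrease, only one cell has positive limiting frequency, so by Theorem 1(b) neither tree posterior converges exponentially. Theorem 1(b) does not say that persistent sampling is necessary for consistency at a slower rate. The sharp constant for maps that do not preserve order remains open.

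## Guide to the appendices

Appendix A reviews related methods. Appendix B reduces posterior rates to a deterministic problem. Appendix C proves Theorem 1. Appendices D and E give the remaining lower and upper bounds, and Appendix F treats unknown variance.

## A Related methods

**Projected posteriors.** Lin and Dunson (2014) project Gaussian process draws onto monotone functions. Astfalck et al. treat general constraints, and Bouafia et al. (2026) study robust projections. Chakraborty and Ghosal (2021) prove contraction rates and use the count-weighted projection of Proposition 5. Their argument transfers contraction of the whole curve through the projection. An efficient dose-finding design leaves most of the curve poorly measured, so a different analysis is needed. Order preservation is one of the axioms for shape-enforcing operators in Chen et al. (2021).

**Sequential identification.** Garivier et al. (2017) show that two adjacent arms determine the fixed-confidence cost of finding the last increasing mean below a threshold. Russo (2020) uses the posterior error exponent as a design criterion, and Lemma 7 is a variant of his large-deviation argument. Plug-in allocation with forced exploration follows Garivier and Kaufmann (2016). In noisy binary search, $\log J$ is added to the logarithm of the inverse error probability (Gretta and Price, 2023). For a fixed repair, the two are multiplied.

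**Ordered search.** We borrow the weighting of pairs of locations by inverse distance from the quantum lower bound of Høyer et al. (2002); see also Childs and Lee (2008). The pairwise constraint here is different and requires an additional average over gap sizes. The construction in Theorem 3 is the classical egg-dropping search (Sniedovich, 2003). Our lower bound shows that its exponent survives fractional allocations and arbitrary order-preserving maps.

**Table 1.** The closest earlier results.

| Work | How monotonicity enters | Type of result |
|---|---|---|
| Garivier et al. (2017) | Constrained likelihood | Exact fixed-confidence cost |
| Chakraborty and Ghosal (2021) | Projection | Contraction of the curve under nonadaptive designs |
| Lee (2026) | Prior or fixed projection | MTD consistency when every cell is sampled persistently |
| This paper | Any order-preserving fixed repair | Sharp asymptotic cost above and below the MTD |

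## B Posterior rates and certificates

Lemma 7 covers known and unknown variance. In the known case, set $\sigma=\sigma_0$. Put $\delta_j=u_j-u_{0j}$ and $q=\sigma_0^2/\sigma^2$. For $\nu\in[0,\infty)^J$, write $|\nu|=\sum_j\nu_j$ and
$$K_\nu(u,\sigma)=\sum_j\frac{\nu_j\delta_j^2}{2\sigma^2}+\frac{|\nu|}2(q-1-\log q).$$
Call $\nu$ a *certificate* for $u_0$ if $\Pi(K_\nu<1,\ \Xi\ne k)=0$. Let $\mathbf N_n=(N_{j,n})_j$.

**Lemma 7.** *Suppose the prior charges every neighborhood of the truth. Under any design, the following hold almost surely.*

*(a) Every finite limit point of $\mathbf N_n/L_n$ is a certificate.*

*(b) Uniformly over Borel sets $W$, $-\log\Pi_n(W)\ge(1-o(1))\inf_WK_{\mathbf N_n}-o(n)$.*

*(c) If $\nu\neq0$ is a certificate and $\mathbf N_n/n\to\nu/|\nu|$, then $\limsup N_{j,n}/L_n\le\nu_j$ for all $j$.*

*Proof.* Let $Q_n$ be the sum of the squared response errors, and let $E_{j,n}$ be the sum of the errors in cell $j$. The strong law gives $Q_n/n\to\sigma_0^2$. Applied to successive visits, it also gives $E_{j,n}/N_{j,n}\to0$ in each cell visited infinitely often. Hence $Z_n=\sum_jE_{j,n}^2/N_{j,n}=o(n)$, where the sum is over visited cells.

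Write $K=K_{\mathbf N_n}$. The log-likelihood ratio $\ell_n$ against the truth satisfies
$$\ell_n+K=\tfrac12(Q_n/\sigma_0^2-n)(1-q)+\sigma^{-2}\sum_j\delta_jE_{j,n}.$$
By Cauchy–Schwarz, the last term is at most $(2KqZ_n/\sigma_0^2)^{1/2}$ in absolute value. Since $2\log q\le q$, we have $nq\le4K+2n$. Therefore
$$|\ell_n+K|\le r_n(n+K)\tag{2}$$
for all parameters, where $r_n\to0$.

Eventually $\ell_n\le r_nn$ everywhere. For each $\epsilon>0$, a fixed neighborhood of the truth has $K\le\epsilon n$. Thus $\log\int e^{\ell_n}d\Pi=o(n)$, and (b) follows from (2).

For (c), take $W=\{\Xi\ne k,\ K_\nu\ge1\}$, which differs from $\{\Xi\ne k\}$ by a null set. On $W$ we have $K\ge(1-o(1))n/|\nu|$. By (b), $L_n\ge(1-o(1))n/|\nu|$.

For (a), suppose $\mathbf N_n/L_n\to\nu$ along a subsequence. Then $n=O(L_n)$. If $\nu$ is not a certificate, some compact set $W\subset\{\Xi\ne k,\ K_\nu\le1-\epsilon\}$ has positive prior mass, and $L_n$ is finite. On $W$, $K/L_n\to K_\nu$ uniformly. By (2),
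$$e^{-L_n}\ge\Pi_n(W)\ge\Pi(W)\,e^{-(1-\epsilon+o(1))L_n},$$
which is impossible as $L_n\to\infty$. ∎

**Constructing certificates.** Take the variance as known. A *test* is a probability vector $w$ supported on one side of the true MTD. A draw passes it if $w\cdot u-\tau_0$ has the same strict sign as $w\cdot u_0-\tau_0$. Suppose $\Xi=k$ whenever all tests in some family are passed. By Cauchy–Schwarz, $\nu$ is then a certificate if each of these tests satisfies
$$\sum_{j:w_j>0}\frac{w_j^2}{\nu_j}\le\frac{(w\cdot u_0-\tau_0)^2}{2\sigma_0^2}.\tag{3}$$

For a map of the form (1), take as tests the weighted averages over $(k,l]$ for $l>k$ and over $(a,k]$ for $a<k$. If all are passed, the choice $a=k$ in (1) gives $(\mathcal Pu)_{k+1}>\tau_0$, and the choice $l=k$ gives $(\mathcal Pu)_k<\tau_0$.

**Attaining certificates adaptively.** For each $k$, every certificate constructed below is continuous in $(u_0,\sigma_0)$. Send patient $r^2$ to cell $1+(r\bmod J)$. Assign each other patient at random with probabilities $\hat\nu/|\hat\nu|$. Here $\hat\nu$ is the certificate formula evaluated at the isotonic fit of the cell averages, and at the pooled variance if needed. Use uniform probabilities while that fit is undefined or not regular.

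Every cell is visited infinitely often, so the estimates converge and $\hat\nu\to\nu$. The martingale strong law gives $\mathbf N_n/n\to\nu/|\nu|$, and Lemma 7(c) applies.

## C Exact costs of mBART and iBART

*Proof of Theorem 1.* For mBART, the single cells $k$ and $k+1$ form a sufficient family of tests. Hence $\nu$ is a certificate if $\nu_k\ge M_-$ and $\nu_{k+1}\ge M_+$.

Conversely, suppose $\nu_{k+1}<M_+$. Lower $u_{0,k+1}$ to slightly below $\tau_0$. The resulting nondecreasing curve has $K_\nu<1$ and the wrong MTD. So do the nearby strictly increasing curves, which have positive prior mass. The argument for $\nu_k$ is symmetric.

For iBART, the tests of Appendix B are also necessary, up to ties. Indeed, if $\Xi(u)=k$, a pooled block of $\mathcal Pu$ ends at $k$, so the two sides are projected separately. Then $(\mathcal Pu)_{k+1}$ is the least average over an interval $(k,l]$, and $(\mathcal Pu)_k$ is the greatest average over an interval $(a,k]$.

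If (3) fails for a test, some nonempty open set has $K_\nu<1$ and strictly reverses the sign of that test. Thus $\nu$ is a certificate exactly when
$$\sum_{i=1}^d\frac1{\nu_{k+i}}\le\frac{(S_d^+)^2}{2\sigma_0^2}\qquad(1\le d\le J-k)\tag{4}$$
and the mirror-image inequalities hold below the MTD. In particular, every $\nu_j$ must be positive.

Put $y_i=1/\nu_{k+i}$ and $y_i^*=\{(S_i^+)^2-(S_{i-1}^+)^2\}/(2\sigma_0^2)$. The $y_i^*$ increase and satisfy (4) with equality. By convexity,
$$\sum_i\frac1{y_i}\ge\sum_i\frac1{y_i^*}-\sum_i\frac{y_i-y_i^*}{(y_i^*)^2}.$$
The last sum is nonpositive by summation by parts: the partial sums of $y_i-y_i^*$ are nonpositive, and the weights are positive and decreasing. The least total above the MTD is therefore $C_+$, and likewise $C_-$ below it. Lemma 7(a), (c) and the adaptive design prove part (a).

If $\liminf L_n/n>0$, then $\mathbf N_n/L_n$ is bounded. If also $\liminf N_{j,n}/n=0$, Lemma 7(a) yields a certificate with $\nu_j=0$. This is impossible for the cells listed in (b). Conversely, if those cells have positive lower frequencies, then eventually $\mathbf N_n\ge cn\nu$ for the optimal certificate $\nu$ and some $c>0$. Lemma 7(b) gives $\liminf L_n/n\ge c$. ∎

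## D Lower bounds for fixed repairs

Write $m=J-1$. By Lemma 7(a), overhead $(A,B)$ supplies each regular curve with a certificate satisfying
$$\sum_{j>k}\nu_j\le AM_+,\qquad\sum_{j\le k}\nu_j\le BM_- .\tag{5}$$
For a fixed repair, $\Xi=k$ then holds Lebesgue-almost everywhere on the open set $\{K_\nu<1\}$.

### D.1 An averaging inequality

**Lemma 8.** *Let $\omega_d\ge0$ and $\chi_{i,d}\in[0,1]$ for $1\le i\le d<m$. Put*
$$\Omega=\sum_d\omega_d\Bigl(1-\frac dm\Bigr),\qquad I_+=\max_i\sum_{d\ge i}\omega_d\chi_{i,d}^2,\qquad I_-=\max_i\sum_{d\ge i}\omega_d(1-\chi_{d+1-i,d})^2 .$$
*Every order-preserving fixed repair with overhead $(A,B)$ satisfies*
$$\sqrt{AI_+}+\sqrt{BI_-}\ge\sqrt\Omega .$$

*Proof.* Assume $\Omega>0$, and translate so that $\tau_0=0$. For $0<\Delta\le\sigma_0$, define two families of regular curves:

- $f^{k,\Delta}$ equals $-\sigma_0$ on cells $j\le k$ and $\Delta$ on the others;
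- $g^{l,\Delta}$ equals $-\Delta$ on cells $j\le l$ and $\sigma_0$ on the others.

Fix a certificate satisfying (5) for each curve. For $f^{k,\Delta}$, put $a_i(k,\Delta)=\nu_{k+i}\Delta^2/(2\sigma_0^2)$. For $g^{l,\Delta}$, put $b_i(l,\Delta)=\nu_{l+1-i}\Delta^2/(2\sigma_0^2)$. Then $\sum_ia_i\le A$ and $\sum_ib_i\le B$.

*One pair of curves.* Fix $1\le k<l\le m$ and $d=l-k$. Define $U,V\ge0$ by
$$U(\Delta)^2=\sum_{i\le d}a_i(k,\Delta)\chi_{i,d}^2,\qquad V(\Delta)^2=\sum_{i\le d}b_i(l,\Delta)(1-\chi_{d+1-i,d})^2 .$$
Given $\Delta$ and $\Delta'$, let $x$ and $x'$ both equal $\Delta-(\Delta+\Delta')\chi_{i,d}$ in cell $k+i$, for $1\le i\le d$. Elsewhere let $x=f^{k,\Delta}$ and $x'=g^{l,\Delta'}$. Then $x\le x'$.

Under the respective curves and certificates, $K_\nu(x)=\{U(\Delta)(\Delta+\Delta')/\Delta\}^2$ and $K_\nu(x')=\{V(\Delta')(\Delta+\Delta')/\Delta'\}^2$. If both were below one, almost every small vector $e$ would give $\Xi(x+e)=k<l=\Xi(x'+e)$. This contradicts order preservation. Hence, for all $\Delta,\Delta'\in(0,\sigma_0]$,
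$$U(\Delta)\ge\frac{\Delta}{\Delta+\Delta'}\quad\text{or}\quad V(\Delta')\ge\frac{\Delta'}{\Delta+\Delta'}.\tag{6}$$

*Averaging over gaps.* Fix $\epsilon\in(0,1)$ and $T>0$. For $t\in[0,T]$, set $\Delta_t=\epsilon\sigma_0e^{-\epsilon\lfloor t/\epsilon\rfloor}$. This takes finitely many values, so all functions of $t$ below are measurable.

For $y\in(0,1)$, put $t'=t+\log\{y/(1-y)\}$. When $t'\in[0,T]$, (6) gives $e^\epsilon U(\Delta_t)\ge y$ or $e^\epsilon V(\Delta_{t'})\ge1-y$. With $t$ uniform on $[0,T]$, it follows that
$$\Pr\{e^\epsilon U(\Delta_t)\ge y\}+\Pr\{e^\epsilon V(\Delta_t)\ge1-y\}\ge1-\frac1T\Bigl|\log\frac y{1-y}\Bigr| .$$
Integrating over $y$ gives
$$\mathbb EU+\mathbb EV\ge e^{-\epsilon}\{1-(2\log2)/T\}.\tag{7}$$

*Averaging over pairs.* Independently of $t$, draw $(k,l)$ with probability $\omega_{l-k}/(m\Omega)$. These probabilities sum to one because $m-d$ pairs have separation $d$. For each $k$ and $t$,
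$$\sum_{d\le m-k}\omega_d\sum_{i\le d}a_i(k,\Delta_t)\chi_{i,d}^2\le AI_+ .$$
Thus $\mathbb EU^2\le AI_+/\Omega$. Summing with $l$ fixed gives $\mathbb EV^2\le BI_-/\Omega$. Average (7) over pairs and apply Jensen's inequality. Then let $T\to\infty$ and $\epsilon\to0$. ∎

### D.2 The frontier

*Proof of Theorem 2(a), (c).* Put $\kappa=(e^s-1)/s$, with $\kappa=1$ at $s=0$. Direct integration gives
$$\int_0^1t\,w_s^2\,dt=\psi(-s),\qquad\int_0^1(1-t)\,w_s^2\,dt=\psi(s),\qquad e^s\psi(-s)+\psi(s)=\kappa .\tag{8}$$
In Lemma 8, take
$$\omega_d=\log\frac{d+1}d,\qquad\chi_{i,d}=\chi\Bigl(\frac i{d+1}\Bigr),\qquad\chi(t)=\frac{e^st}{1-t+e^st}.$$
Then $\Omega=m^{-1}\log m!\ge\lambda$, because $m!\ge\{(m+1)/e\}^m$.

Since $\omega_d=\int_{i/(d+1)}^{i/d}dt/t$, every nondecreasing $F\ge0$ satisfies
$$\sum_{d\ge i}\omega_dF\Bigl(\frac i{d+1}\Bigr)\le\int_0^1F(t)\,\frac{dt}t .\tag{9}$$
Apply this to $\chi(t)^2$ and to $\{1-\chi(1-t)\}^2$. We have $\chi=e^stw_s/\kappa$ and $1-\chi=(1-t)w_s/\kappa$. Hence $I_+\le e^{2s}\psi(-s)/\kappa^2$ and $I_-\le\psi(s)/\kappa^2$. Lemma 8 gives
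$$e^s\sqrt{A\psi(-s)}+\sqrt{B\psi(s)}\ge\kappa\sqrt\lambda .$$
If both $A<\lambda\psi(-s)$ and $B<\lambda\psi(s)$, the last identity in (8) makes the left side smaller than $\kappa\sqrt\lambda$. This proves (a).

For (c), each curve used in the averaging has one gap equal to $\sigma_0$ and the other at most $\epsilon\sigma_0$. The hypothesis and Lemma 7(a) therefore give certificates with $\sum_ia_i\le R(1+\epsilon^2)$ and $\sum_ib_i\le R(1+\epsilon^2)$. As $\epsilon\to0$, the proof of Lemma 8 yields its conclusion with $A=B=R$. Taking $s=0$ gives $R\ge\lambda/2$. ∎

### D.3 A bounded overdose factor

*Proof of the lower bound in Theorem 3.* Choose $\beta\in(0,1)$ with $(p+1)(1-\beta)>A$. Put $r=\lfloor(\beta m)^{1/p}/2\rfloor$, which is positive for large $J$, and put $D_h=(2r)^h$ for $0\le h\le p$.

Set $\omega_1=\chi_{1,1}=1$. For each level $1\le h\le p$ and each $d\in(D_h/2,D_h]$, set
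$$\omega_d=2/D_h,\qquad\chi_{i,d}=\mathbf 1\{i>D_{h-1}\}.$$
All other weights are zero. Counting $d=1$ as level zero, there are $p+1$ disjoint levels, each of total weight one. Since $D_p\le\beta m$, we have $\Omega\ge(p+1)(1-\beta)$.

In $I_+$, level zero contributes only for $i=1$, and level $h\ge1$ only for $D_{h-1}<i\le D_h$. Thus $I_+\le1$.

In $I_-$, level zero contributes nothing. For each $i$, at most $D_{h-1}$ values of $d$ in level $h$ have $1\le d+1-i\le D_{h-1}$. Thus $I_-\le p/r$. Lemma 8 now gives
$$B\ge\frac rp\Bigl\{\sqrt{(p+1)(1-\beta)}-\sqrt A\Bigr\}^2,$$
and $r$ has order $J^{1/p}$. ∎

### D.4 Maps that need not preserve order

*Proof of Proposition 4.* Take $\tau_0=0$ and the step curves with values $-\sigma_0$ and $\sigma_0$. Normalize their certificates as in Lemma 8. Fix $k<l$ and $d=l-k$. Let $a_i$ belong to the curve with index $k$, and $b_i$ to the curve with index $l$.

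Let $x$ equal $\sigma_0(1-2\zeta_i)$ in cell $k+i$ for $1\le i\le d$, and let it agree with both curves elsewhere. Choose $\zeta_i\in[0,1]$ so that
$$a_i\zeta_i^2=b_{d+1-i}(1-\zeta_i)^2=:\mu_i .$$
Both values of $K_\nu(x)$ then equal $4\sum_i\mu_i$. The two open sets $\{K_\nu<1\}$ carry different labels almost everywhere, so they are disjoint. Hence $4\sum_i\mu_i\ge1$.

For coefficients $a,b>0$, the common value is $\mu=(a^{-1/2}+b^{-1/2})^{-2}$, and it is zero if $ab=0$. For any $\chi\in[0,1]$, Hölder's inequality gives
$$1=\chi+(1-\chi)\le\{a\chi^3+b(1-\chi)^3\}^{1/3}(a^{-1/2}+b^{-1/2})^{2/3}.$$
Thus $\mu\le a\chi^3+b(1-\chi)^3$ in all cases.

Use $\chi(t)=\sqrt t/(\sqrt t+\sqrt{1-t})$ at $t=i/(d+1)$, and note that $1-\chi(t)=\chi(1-t)$. Multiply by $\omega_d=\log(1+1/d)$, sum over pairs, and apply (9). This gives
$$\lambda\le4(A+B)\int_0^1\chi(t)^3\frac{dt}t=2(A+B)\int_0^1\frac{dt}{(\sqrt t+\sqrt{1-t})^2}=(\pi-2)(A+B).$$
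The first equality symmetrizes under $t\mapsto1-t$, and the second substitutes $t=\sin^2\varphi$. ∎

## E Constructions

*Proof of Theorem 2(b).* For $i\ge2$, Cauchy–Schwarz gives
$$w_{i,d}^2\le\log\Bigl(\frac i{i-1}\Bigr)\int_{(i-1)/d}^{i/d}t\,w_s(t)^2\,dt .$$
Put $r=\sqrt{\psi(-s)\log J}$ and
$$a_1=1+r,\qquad a_i=(1+1/r)\,\psi(-s)\log\frac i{i-1}\quad(i\ge2).$$
By (8) and $w_{1,d}\le1$, every $d$ satisfies
$$\sum_{i\le d}\frac{w_{i,d}^2}{a_i}\le\frac1{1+r}+\frac r{1+r}=1 .$$
Also $\sum_{i<J}a_i\le(1+r)+(1+1/r)r^2=(1+r)^2$.

Every test above the MTD has $w\cdot u_0-\tau_0\ge\Delta_+$. Hence $\nu_{k+i}=a_iM_+$ satisfies (3) for these tests. Below the MTD, cell $k+1-i$ has weight $w_{d+1-i,d}$. The same argument applies with $1-t$ in place of $t$, $\psi(s)$ in place of $\psi(-s)$, and $M_-$ in place of $M_+$. ∎

*Proof of the upper bound in Theorem 3.* Put $r=\lceil(J+1)^{1/p}\rceil$, and regard cells beyond $J$ as unacceptable. Given a draw, start at position $0$ and use strides $r^{p-1},\dots,r,1$ in turn. At each stride, inspect the cell one stride ahead and move there if it is acceptable. End that stride after one failure or after $r-1$ moves. Let $\Xi$ be the final position.

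Suppose $u\le u'$ and the two searches first disagree at cell $j$. The search on $u$ moves to $j$, while the search on $u'$ fails there. All later moves total less than the current stride, so $\Xi(u')<j\le\Xi(u)$. Thus the map preserves order.

On $u_0$, the search reads the base-$r$ digits of $k$ and returns $k$. It has at most $p$ failures and at most $p(r-1)\le pJ^{1/p}$ successes. The inspected cells within $\{1,\dots,J\}$ form a sufficient family of tests. Giving each the weight $M_+$ or $M_-$, according to its side, satisfies (3). ∎

*Proof of Proposition 5.* Suppose cells $k$ and $k+1$ have been visited. Formula (1) holds on the visited cells with count-weighted averages. A wrong report therefore requires a failed test on an interval $I$ adjacent to the MTD.

If $I$ lies above the MTD, failure gives $\sum_IN_{j,n}\delta_j\le-\Delta_+\sum_IN_{j,n}$. By Cauchy–Schwarz,
$$\sum_IN_{j,n}\delta_j^2\ge\Delta_+^2\sum_IN_{j,n}\ge\Delta_+^2N_{k+1,n}.$$
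The other side is symmetric. Every wrong draw thus has $K_{\mathbf N_n}\ge\min(N_{k,n}/M_-,\ N_{k+1,n}/M_+)$. Under the adaptive design for mBART, Lemma 7(b) gives $L_n\ge(1-o(1))n/(M_++M_-)$. That design has $N_n^\pm/n\to M_\pm/(M_++M_-)$, which proves the claim. ∎

## F Unknown variance

*Proof of Proposition 6.* Each necessity argument in Appendices C and D uses points at which $K_\nu<1$, together with strict sign conditions or the relation $x\le x'$. Place those points at $\sigma=\sigma_0$ and perturb $(u,\sigma)$ jointly, using the same perturbation for $x$ and $x'$. The conditions persist under small perturbations. For a fixed repair, the product prior charges every set of positive Lebesgue measure in $\mathbb R^J\times(0,\infty)$. For mBART, it charges every nonempty open set whose curves are strictly increasing. The arguments therefore apply as before.

For the upper bounds, take the known-variance certificate $\nu$. Enlarge $\nu_k$ and $\nu_{k+1}$ until (5) holds with equality. Put $\Delta=\min(\Delta_+,\Delta_-)$ and $v=\min(A,B)^{-1/2}$. Then $|\nu|\ge2\sigma_0^2/(v\Delta)^2$ and $\rho=1+(1+z)v$.

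Suppose $K_{\rho^2\nu}(u,\sigma)<1$, and put $y=\sigma/\sigma_0$. Since $q-1-\log q\ge(\sqrt q-1)^2$,
$$|1-1/y|<\frac{v\Delta}{\rho\sigma_0}\le\frac v\rho .$$
In particular, $y<\rho/(1+zv)$.

Consider a test $w$, and let $G=|w\cdot u_0-\tau_0|\ge\Delta$. By (3) and Cauchy–Schwarz, $|w\cdot\delta|<Gy/\rho$. Also
$$|\tau(\sigma)-\tau_0|=z\sigma_0y\,|1-1/y|\le Gyzv/\rho .$$
The two errors total less than $Gy(1+zv)/\rho<G$. Hence $w\cdot u-\tau(\sigma)$ has the correct sign for every test, and $\rho^2\nu$ is a certificate. The adaptive design of Appendix B gives the stated overheads. This certificate has the same support as $\nu$, which also gives sufficiency in Theorem 1(b). ∎
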